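# Lower bounds for accelerated Newton-like methods at eigenvalues with long Jordan chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far the quadratic convergence of the accelerated inverse iteration and the accelerated Jacobi–Davidson method of Szyld and Xue extends, for an eigenvalue of $T(\lambda)v=0$ with a single Jordan chain of length $m$. For $m\ge3$, accelerated inverse iteration converges quadratically if an explicit scalar is nonzero. This scalar vanishes for every standard eigenproblem with $m\ge4$. Both methods, in the form suggested by their authors, then have order exactly one: the eigenvalue errors satisfy $e_{k+1}e_{k-1}/e_k^2\to-(m-3)/(m(m-2))$. We also show that no other cycle of step lengths works for all problems. For every $m\ge4$ and every periodic sequence of step lengths, there is a $4\times4$ matrix polynomial on which Newton's method with these step lengths does not converge superlinearly to the eigenpair. If one of the step lengths equals one, the iterates tend to infinity. These results hold in exact arithmetic, for a set of starting points of density one at the eigenpair.

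**Key words.** nonlinear eigenvalue problems, defective eigenvalues, Jordan chains, inverse iteration, Jacobi–Davidson method, overrelaxation, lower bounds

**AMS subject classifications.** 65F15, 65H17, 65H10, 15A18.

## 1. Introduction

This paper concerns the limits of convergence acceleration for the eigenvalue problem

$$T(\lambda)v=0,\tag{1.1}$$

where $T$ is a holomorphic $n\times n$ matrix function with $\det T\not\equiv0$. Inverse iteration is Newton's method for (1.1) together with a normalization of $v$. At a defective eigenvalue its Jacobian is singular, and the usual quadratic convergence is lost.

For a scalar root of multiplicity $m$, the remedy is to multiply the Newton correction by $m$. For systems, such long steps are interleaved with ordinary ones. Schemes of this kind were analyzed by Decker, Keller and Kelley [2] and by Kelley and Suresh [7], under regularity conditions on the singularity. See [4] for a survey and [1, 9] for recent work. Convergence factors of Newton's method at double eigenvalues are given in [6].

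Szyld and Xue [11, 12] brought this technique to eigenvalues with a Jordan chain of length $m$. Their accelerated inverse iteration alternates Newton steps of lengths $1$ and $m$, and they also give a Jacobi–Davidson (JD) version. Theorem 4.9 of [11] asserts quadratic convergence of the first method under hypotheses on the intermediate iterates. The experiments in [11], where chains have length at most three, indicate quadratic convergence of both methods in nearly all cases. Two questions arise. Can the hypotheses be removed? If not, is there some other cycle of step lengths, perhaps a much longer one, that is fast for all problems with a given $m$?

We answer both questions in the negative for every $m\ge4$. The first answer needs no special example. For *every* matrix with an eigenvalue that has a single Jordan block of size $m\ge4$, both methods have order exactly one from a set of starting points of density one. The number of iterations needed for accuracy $\varepsilon$ is then asymptotic to

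$$\left(\frac{2\log(1/\varepsilon)}{\log\big(m(m-2)/(m-3)\big)}\right)^{1/2},\tag{1.2}$$

instead of $\log_2\log(1/\varepsilon)$.

For the second question, take any finite set of nonzero step lengths and any bound on the gap between ordinary Newton steps. We construct one matrix polynomial on which *every* sequence of steps obeying these restrictions diverges, again from a set of density one. The step lengths may be chosen adaptively, even with knowledge of the solution.

Two positive results locate the obstruction. For a single chain with $m\ge3$, the hypotheses on the iterates can be replaced by the nonvanishing of one scalar determined by $T$ and the normalization. For standard eigenproblems, R-order two is recovered by using the weight $m/(m-2)$ for the eigenvector while keeping the weight $m$ for the eigenvalue.

The closest negative result that we know of is due to Griewank and Osborne [5]. They found that the unaccelerated Newton method can diverge from points arbitrarily close to an irregular singular root, or behave chaotically there. Our reduction to scale-invariant ratios in Section 5 is in the spirit of their work. The new features are that one problem defeats a whole class of acceleration rules, and that the bad starting points have density one.

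The scope of the bounds should be kept in mind. They concern exact arithmetic and the single-vector methods defined in Section 2. They do not apply to Anderson acceleration [1] or to methods that compute a whole Jordan chain [8, 13]. Chains of length two are not considered.

Section 2 fixes the notation and describes the algorithms. Section 3 gives the sufficient condition for quadratic convergence. Section 4 finds the exact rate for standard eigenproblems, and Section 5 proves the lower bound for general step lengths. Section 6 concludes.

## 2. Preliminaries

We shift the eigenvalue to $\lambda=0$, so that an eigenvalue approximation equals its own error. We fix an eigenvector $v$ and a vector $u$ with $u^*v=1$. All iterates lie in the affine space $\mathcal Z=\{(\mu,x):u^*x=1\}$.

### 2.1. Eigenvalues with one Jordan chain

Suppose that $0$ has geometric multiplicity one and algebraic multiplicity $m\ge3$. Let $\psi_0$ be a left eigenvector, and choose $b$ with $\psi_0^*b=1$. We use the familiar bordering of $T$; see, e.g., [10]. The inverse

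$$\begin{bmatrix}T(\mu)&b\\u^*&0\end{bmatrix}^{-1}=\begin{bmatrix}S(\mu)&\varphi(\mu)\\ \psi^*(\mu)&-f(\mu)\end{bmatrix}$$

exists and is holomorphic near $0$. By Cramer's rule, $f$ has a zero of exact order $m$ at $0$. Multiplying out in both orders gives

$$\begin{aligned}&TS+b\psi^*=I,&&T\varphi=fb,&&u^*S=0,&&u^*\varphi=1,\\&ST+\varphi u^*=I,&&\psi^*T=fu^*,&&Sb=0,&&\psi^*b=1.\end{aligned}\tag{2.1}$$

Write $\varphi(\mu)=\sum_j\varphi_j\mu^j$. Then $\varphi_0=v,\varphi_1,\dots,\varphi_{m-1}$ is the unique Jordan chain starting at $v$ with $u^*\varphi_j=0$ for $j\ge1$. We define

$$\kappa=\psi_0^*T'(0)\varphi_2.\tag{2.2}$$

### 2.2. The algorithms

Let $(\mu,x)\in\mathcal Z$. If $T(\mu)$ is invertible and $p=T(\mu)^{-1}T'(\mu)x$ satisfies $u^*p\ne0$, then the Newton step for the system $T(\mu)x=0$, $u^*x=1$ is defined, and it is given by

$$N(\mu,x)=\Big(\mu-\frac1{u^*p},\ \frac p{u^*p}\Big).$$

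The step with *weight* (or step length) $\omega\in\mathbb C\setminus\{0\}$ is

$$N_\omega(z)=(1-\omega)z+\omega N(z).$$

The *accelerated inverse iteration* of [11] is $N_m\circ N$. It is the case $\eta=m$ of the iteration

$$\begin{aligned}(\nu,w)&=N(\mu,x),& q&=T(\nu)^{-1}T'(\nu)w,\\ \mu^+&=\nu-\frac m{u^*q},& x^+&=(1-\eta)w+\eta\frac q{u^*q}.\end{aligned}\tag{2.3}$$

With its correction equations solved exactly, the *accelerated JD method* [11, (4.20)] forms $w$, $q$ and $x^+$ by the same formulas, with $\eta=m$. It differs in taking $\nu$ and $\mu^+$ to be Rayleigh functional values:

$$z_1^*T(\nu)w=0,\qquad z_2^*T(\mu^+)x^+=0.$$

The test vectors may be chosen freely. The ones suggested in [11] are $z_1=T'(\mu)w$ and $z_2=T'(\nu)x^+$. For $T(\mu)=\mu I-A$, they give the ordinary Rayleigh quotients of $w$ and $x^+$.

### 2.3. Sets of starting points

As in [3], we measure sets of starting points by density. Let $B_\rho$ be the ball of radius $\rho$ about $(0,v)$ in $\mathcal Z$. The *lower density* of $G\subset\mathcal Z$ is

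$$\liminf_{\rho\to0}\ \operatorname{vol}(G\cap B_\rho)/\operatorname{vol}(B_\rho).$$

If this equals one, we say that $G$ has *density one*. We write starting points as

$$(\mu_0,x_0)=(sg_0,\ v+sg),\qquad s>0,\quad u^*g=0,\quad |g_0|^2+\|g\|^2=1.\tag{2.4}$$

Let $U$ be an open set of directions $(g_0,g)$. Suppose that a property holds for all sufficiently small $s$, uniformly on each compact subset of $U$. Then it holds on a set whose lower density is at least the relative measure of $U$ in the sphere.

## 3. Quadratic convergence when $\kappa\ne0$

In the setting of Section 2.1, we describe a pair $(\mu,x)$ by $\mu$ and by its deviation $d=x-\varphi(\mu)$ from the curve $\varphi$. Put $\ell(\mu)=\psi^*(\mu)T'(\mu)$, so that $\kappa=\ell(0)\varphi_2$.

**Lemma 3.1.** *For small $\mu\neq0$, we have $u^*p=(f'(\mu)+\ell(\mu)d)/f(\mu)$. If this number is nonzero and $\Delta=-1/u^*p$, then*

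$$N(\mu,x)=\big(\mu+\Delta,\ \varphi(\mu)+\Delta\varphi'(\mu)-\Delta S(\mu)T'(\mu)d\big).$$

*Proof.* By (2.1), $T^{-1}=\varphi\psi^*/f+S$. Differentiation of $T\varphi=fb$ and $u^*\varphi=1$ gives $T'\varphi+T\varphi'=f'b$ and $u^*\varphi'=0$. Applying $\psi^*$ and $S$ to the first identity, we get $\ell\varphi=f'$ and $ST'\varphi=-\varphi'$. Hence

$$p=\frac{f'+\ell d}{f}\,\varphi-\varphi'+ST'd,$$

and both claims follow. ∎

Fix $K\ge2\|\varphi_2\|/|\kappa|$ and consider the region

$$W(K,\rho)=\big\{(\mu,x)\in\mathcal Z:\ 0<|\mu|^{3/2}\le\|d\|\le\rho,\ \ \|d\|\le K|\ell(0)d|\big\}.$$

We follow one accelerated iteration from this region, for small $\rho$. The implied constants may depend on $K$.

Since $m\ge3$, both $f'(\mu)$ and $(\ell(\mu)-\ell(0))d$ are $O(|\mu|^{1/2}\|d\|)$. Therefore $|f'+\ell d|\ge\|d\|/(2K)$, and

$$\Delta=O(|\mu|^m/\|d\|)=O(|\mu|^{m-3/2}).$$

Lemma 3.1 now gives

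$$\nu=\mu\big(1+O(|\mu|^{1/2})\big),\qquad w-\varphi(\nu)=O(|\Delta|\,\|d\|+|\Delta|^2)=O(|\mu|^m).$$

Applying the lemma at $(\nu,w)$, we find $u^*q=m/\nu+O(1)$. Thus

$$\mu^+=O(|\mu|^2),\qquad x^+=\varphi(\nu)+(\mu^+-\nu)\varphi'(\nu)+O(|\mu|^m).$$

By Taylor's formula, the new deviation is

$$d^+=x^+-\varphi(\mu^+)=-\nu^2\varphi_2+O(|\mu|^3).\tag{3.1}$$

For small $\rho$ this implies $|\mu^+|^{3/2}\le\|d^+\|\le\rho$ and $\|d^+\|\le K|\ell(0)d^+|$. So either $\mu^+=0$ or the new iterate lies in $W(K,\rho)$. In both cases its error is $O(|\mu|^2)$.

Finally, the starting point (2.4) has $d=s(g-g_0\varphi_1)+O(s^2)$. The linear form $\ell(0)(g-g_0\varphi_1)$ is nontrivial, because it takes the value $\kappa$ at $(0,\varphi_2)$. On a compact set of directions where neither this form nor $g_0$ vanishes, the starting point lies in $W(K,\rho)$ for a suitable $K$ and all small $s$. We have proved the following.

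**Theorem 3.2.** *Let $0$ be an eigenvalue of $T$ with a single Jordan chain, of length $m\ge3$, and let $\kappa\ne0$. From a set of starting points of density one, accelerated inverse iteration either finds the eigenvalue exactly in finitely many steps or converges Q-quadratically to $(0,v)$.*

*Remark.* The condition can hold for every $m\ge3$. For example, $T(\mu)=\begin{bmatrix}\mu^m-\mu^3&\mu\\-\mu^2&1\end{bmatrix}$ with $u=v=\psi_0=(1,0)^T$ has $\kappa=1$. For $T(\mu)=\mu I-A$, however, $\kappa=\psi_0^*\varphi_2$. This vanishes exactly when $\varphi_2$ lies in the range of $A$, that is, when $m\ge4$.

## 4. Convergence for standard eigenproblems

Let $T(\mu)=\mu I-A$. In this section the eigenvalue $0$ may have several Jordan blocks, and $m\ge3$ is the size of the largest. Let $P$ be the spectral projector for $0$. We assume that

$$u^*A^{m-1}P\ne0.\tag{4.1}$$

This holds for almost every $u$, and it follows from $u^*v=1$ if there is only one block.

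### 4.1. Analysis of one iteration

Define the linear functionals $c_j(x)=u^*A^jPx$. For $(\mu,x)\in\mathcal Z$ with $\mu\ne0$ and $c_{m-1}(x)\ne0$, put

$$a_j=\frac{c_j(x)}{\mu^j},\qquad r=(I-P)x,$$

$$t=\frac{a_{m-2}}{a_{m-1}},\qquad E=|\mu|+\frac{\|r\|+\sum_{j=0}^{m-3}|a_j|}{|a_{m-1}|},\qquad\delta=|t|+E.$$

The number $t$ will determine the error reduction, and $E$ collects the remaining terms. Values at $(\mu^+,x^+)$ carry a superscript $+$. We write $\tau=\mu^+/\mu$ and $\gamma_j=1-\eta j/m$.

**Lemma 4.1.** *Let $\gamma_{m-1}\ne0$. If $\delta$ is sufficiently small, then (2.3) is well defined, and*

$$\tau=-t/m+O(|t|^2+E),\tag{4.2}$$

$$c_j(x^+)=\mu^j\big(\gamma_j+O(\delta)\big)\quad(0\le j<m),\qquad r^+=O(|\mu|E).\tag{4.3}$$

*If moreover $\tau\ne0$, then*

$$t^+=\tau\Big(\frac{\gamma_{m-2}}{\gamma_{m-1}}+O(\delta)\Big),\qquad E^+=O(|\tau|\delta).\tag{4.4}$$

*The constants depend only on $A$, $u$ and $\eta$. If $0$ has only one Jordan block, the same estimates, with $\eta=m$, hold for accelerated JD with the suggested test vectors.*

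*Proof.* Put $\epsilon=|t|^2+E$. For small $\mu\ne0$, the matrix $(\mu I-A)^{-1}(I-P)$ is bounded, and $(\mu I-A)^{-1}P=\sum_{i<m}A^iP/\mu^{i+1}$. Thus $p=(\mu I-A)^{-1}x$ satisfies

$$c_j(p)=\mu^{j-1}\sum_{i=j}^{m-1}a_i,\qquad (I-P)p=O(\|r\|).\tag{4.5}$$

For $j\le m-2$, the sum equals $a_{m-1}(1+t+O(E))$. The same is true of $\mu\,u^*p=\mu c_0(p)+\mu u^*(I-P)p$. Dividing, we obtain

$$\begin{aligned}c_j(w)&=\mu^j(1+O(E))\qquad(j\le m-2),\\ c_{m-1}(w)&=\mu^{m-1}(1-t+O(\epsilon)),\\ (I-P)w&=O(|\mu|E).\end{aligned}\tag{4.6}$$

The normalization $1=a_0+u^*r$ shows that $1/a_{m-1}=O(E)$. Hence

$$\nu=\mu(1+O(E)).\tag{4.7}$$

We now apply (4.5) at $(\nu,w)$. By (4.6) and (4.7), $(I-P)q=O(|\mu|E)$ and

$$c_j(q)=\mu^{j-1}\big(m-j-t+O(\epsilon)\big),\qquad u^*q=\mu^{-1}\big(m-t+O(\epsilon)\big).\tag{4.8}$$

Substitution into (2.3) gives $\tau=1-m/(m-t)+O(\epsilon)$, which is (4.2). It also gives (4.3).

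If $\tau\ne0$, then $a_j^+=\tau^{-j}(\gamma_j+O(\delta))$. This yields the formula for $t^+$. Since $\tau=O(\delta)$, it also yields

$$E^+=|\tau\mu|+O\big(|\tau|^{m-1}|\mu|E+|\tau|^2\big)=O(|\tau|\delta).$$

For accelerated JD, only (4.7) and (4.2) need new proofs. With one block we have $A\varphi_j=\varphi_{j-1}$ for $1\le j<m$, and $Px=\sum_{j<m}c_j(x)\varphi_j$. Consequently

$$\|x\|/|a_{m-1}|=O\big(E+|\mu|^{m-2}|t|+|\mu|^{m-1}\big)=O(E).$$

Also $w=v+O(|\mu|)$, by (4.6) and $u^*w=1$. Since $(\mu I-A)w=x/u^*p$, the Rayleigh quotient of $w$ is

$$\nu=\mu-\frac{w^*x}{(u^*p)\,w^*w}=\mu(1+O(E)).$$

So (4.7), (4.8) and (4.3) hold as before. From (4.6) and (4.8),

$$c_1(x^+)=\mu\Big(1-m+m\,\frac{m-1-t}{m-t}+O(\epsilon)\Big)=\mu\Big(-\frac tm+O(\epsilon)\Big).$$

Furthermore, $x^+=v+O(|\mu|)$ and $Ax^+=c_1(x^+)v+O(|\mu|E)$. The Rayleigh quotient of $x^+$ is therefore $c_1(x^+)+O(|\mu|E)$, which proves (4.2). ∎

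### 4.2. The exact rate

Let $m\ge4$ and $\eta=m$, so that $\gamma_j=1-j$. Inserting (4.4) into (4.2) for the following iteration, we obtain the basic relation

$$\tau^+=\tau\big(C_m+O(\delta)\big),\qquad C_m=-\frac{\gamma_{m-2}}{m\gamma_{m-1}}=-\frac{m-3}{m(m-2)}.\tag{4.9}$$

Under quadratic convergence, the reduction factor $\tau$ would be roughly squared in each iteration. Here it is only multiplied by a constant with $0<|C_m|<1/4$.

Choose $M\ge1$ such that, for small $\delta$ and $\tau\neq0$,

$$|\tau|\le M\delta,\qquad\delta^+\le M|\tau|,\qquad|\tau^+-C_m\tau|\le M|\tau|\delta.$$

Suppose that $\tau_0\ne0$, that $M^2\delta_0$ is small enough for these bounds to apply, and that $M^3\delta_0\le|C_m|/2$. By induction, all iterates are defined, and

$$0<|\tau_k|\le2^{-k}M\delta_0,\qquad\delta_{k+1}\le2^{-k}M^2\delta_0.$$

Hence $\tau_{k+1}/\tau_k=C_m(1+O(2^{-k}))$. Taking products gives $\tau_k=\alpha_1C_m^k(1+O(2^{-k}))$ with $\alpha_1\neq0$. Taking products again gives

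$$\mu_k=\alpha_0\,\alpha_1^k\,C_m^{k(k-1)/2}\big(1+O(2^{-k})\big),\qquad\alpha_0\alpha_1\ne0.\tag{4.10}$$

The vectors converge as well. Each $Px_k$ lies in the span of $A^jPx_0$, $0\le j<m$. The matrix $[c_i(A^jPx_0)]=[c_{i+j}(x_0)]$ is antitriangular with nonzero antidiagonal, so $c_0,\dots,c_{m-1}$ are coordinates on that span. By (4.3) and the normalization,

$$x_{k+1}=\hat v+O(|\mu_k|),\qquad\hat v=A^{m-1}Px_0/c_{m-1}(x_0),\tag{4.11}$$

with a constant depending on $x_0$. The vector $\hat v$ is an eigenvector, and it equals $v$ if there is one block.

It remains to check the conditions on the starting point. The functional $c_{m-1}$ is nonzero and annihilates $v$, so it is nontrivial on $u^\perp$. For directions with $g_0c_{m-1}(g)\ne0$, the point (2.4) has $a_{m-1}$ of exact order $s^{2-m}$. It also has $a_0=O(1)$, $r=O(s)$ and $a_j=O(s^{1-j})$ for $j\ge1$. Thus $\delta_0=O(s)$, uniformly on compact sets of such directions.

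The condition $\tau_0\neq0$ removes only a null set. Indeed, $\mu_1$ is a rational function of the real and imaginary parts of the starting point, so it suffices to find one point where it is nonzero. Take $\mu_0=s^2$ and $x_0\in\operatorname{range}P$ with $c_0=1$, $c_{m-2}=s^{1/2}$, $c_{m-1}=s$ and all other $c_j=0$. Then $t=s^{3/2}$ and $E=O(s^2)$, so $\tau_0\ne0$ for small $s$ by (4.2). This establishes our first main result.

**Theorem 4.2.** *Let $T(\mu)=\mu I-A$, let the largest Jordan block of the eigenvalue $0$ have size $m\ge4$, and assume (4.1). From a set of starting points of density one, accelerated inverse iteration is well defined, converges to an eigenpair, and satisfies (4.10). In particular,*

$$\lim_{k\to\infty}\frac{\mu_{k+1}\mu_{k-1}}{\mu_k^2}=-\frac{m-3}{m(m-2)}.$$

*The eigenvalue approximations converge superlinearly, but their Q-order and R-order equal one. The number of iterations needed for $|\mu_k|\le\varepsilon$ is asymptotic to (1.2). If $0$ has only one Jordan block, the same holds for accelerated JD with the suggested test vectors.*

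*Remark.* Theorem 4.9 of [11] assumes that a certain derivative of order $m$ of the augmented system is nonzero. For a standard eigenproblem the system is quadratic, so that theorem does not apply here. Theorem 4.2 shows that its conclusion fails without such hypotheses.

The loss of order does not show in the first iteration, since $\mu_1=\tau_0\mu_0=O(s^2)$. It would therefore escape a test that applies one iteration to a shrinking family of starting points, as in [11, Section 4.6].

### 4.3. Recovering order two

The constant in (4.9) is proportional to $\gamma_{m-2}$, which vanishes for $\eta=m/(m-2)$. With this choice $\gamma_{m-1}=-1/(m-2)\ne0$, so Lemma 4.1 applies. It gives $\delta^+=O(|\tau|\delta)=O(\delta^2)$ unless $\mu^+=0$. We have $|\mu_k|\le\delta_k$, and both (4.11) and the estimate $\delta_0=O(s)$ hold for all $m\ge3$. This yields the following result.

**Theorem 4.3.** *Let $T(\mu)=\mu I-A$, let the largest Jordan block of $0$ have size $m\ge3$, and assume (4.1). From a set of starting points of density one, iteration (2.3) with $\eta=m/(m-2)$ either finds the eigenvalue exactly in finitely many steps or converges to an eigenpair with R-order at least two.*

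Note that $m/(m-2)=m$ only for $m=3$. This is the block size of *jordan3*, the only linear test problem with a defective eigenvalue in [11].

## 5. A lower bound for general weights

One might hope to avoid Theorem 4.2 by inserting more Newton steps or by changing their weights. We now show that, for nonlinear problems, no cycle of weights is always superlinear.

The argument has three steps. In step 1, we construct a family of problems on which a weighted Newton step is an explicit rational map. In step 2, we find a region that traps the iterates, and in which the eigenvalue behaves as if its multiplicity were a number $\sigma$ of our choice. In step 3, we show that most nearby starting points lead into that region.

### 5.1. A family of matrix polynomials

Let $m\ge4$, $a\ge1$ and $\sigma\in\mathbb C\setminus\{0,m\}$. Put

$$\beta=\sigma-m,\qquad h=\frac{a(\sigma-3)}{(m-2)(m-3)},$$

and define $T(\mu)=L(\mu)H(\mu)$ by

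$$L=\begin{bmatrix}1&h\mu^{m-2}&\frac{\mu^{m-3}}{m-3}&0\\0&1&0&0\\0&a\beta\mu&1&0\\0&0&0&1\end{bmatrix},\qquad H=\begin{bmatrix}\mu^m&0&0&0\\-\mu^2&1&0&0\\0&0&1&0\\-\mu&0&0&1\end{bmatrix}.\tag{5.1}$$

Then $\det T(\mu)=\mu^m$ and $T(0)=\operatorname{diag}(0,1,1,1)$. So $0$ is the only finite eigenvalue, and it has a single Jordan chain, of length $m$. We take $u=v=(1,0,0,0)^T$ and write $x=(1,\xi_2,\xi_3,\xi_4)^T$. For $\mu\ne0$, let

$$X=\frac{\xi_2-\mu^2}{\mu^2},\qquad Y=\frac{\xi_3}{\mu^3},\qquad D=m+aX+Y.$$

In this section, a superscript $+$ refers to a single step $N_\omega$.

**Lemma 5.1.** *If $\mu D\ne0$, the step $N_\omega$ is defined, and*

$$\mu^+=\theta\mu,\quad\theta=1-\frac\omega D,\qquad\xi_4^+-\mu^+=(1-\omega)(\xi_4-\mu).\tag{5.2}$$

*If also $\theta\ne0$, then*

$$X^+=\theta^{-2}\Big((1-\omega)X-\frac{\omega^2}{D^2}\Big),\qquad Y^+=\theta^{-3}\Big((1-\omega)Y+\omega\beta\,\frac{aX}D\Big).\tag{5.3}$$

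*Proof.* Direct multiplication shows that $L'=LR$, where the only nonzero entries of $R$ are $R_{12}=a\mu^{m-3}$, $R_{13}=\mu^{m-4}$ and $R_{32}=a\beta$. The Newton equations are therefore

$$H(x+\Delta x)+\Delta\mu\,(H'+RH)x=0,\qquad u^*\Delta x=0.$$

Since $Hx=(\mu^m,\ \mu^2X,\ \mu^3Y,\ \xi_4-\mu)^T$, the four rows read

$$\begin{aligned}\mu^m+\mu^{m-1}D\,\Delta\mu&=0,&\mu^2X+\Delta\xi_2-2\mu\,\Delta\mu&=0,\\ \mu^3Y+\Delta\xi_3+a\beta\mu^2X\,\Delta\mu&=0,&\xi_4-\mu+\Delta\xi_4-\Delta\mu&=0.\end{aligned}$$

They have a unique solution, with $\Delta\mu=-\mu/D$, and (5.2) follows. Moreover,

$$\xi_2^+-(\mu^+)^2=(1-\omega)\mu^2X-\omega^2(\Delta\mu)^2,\qquad\xi_3^+=(1-\omega)\mu^3Y-\omega a\beta\mu^2X\,\Delta\mu.$$

Division by $(\theta\mu)^2$ and $(\theta\mu)^3$, respectively, gives (5.3). ∎

### 5.2. The trapping region

Let $\Omega\subset\mathbb C\setminus\{0\}$ be a compact set of weights that contains $1$ as an isolated point, and assume that $\sigma\notin\Omega$. We call a step with weight $1$ a *unit step*. Define

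$$V(K)=\{(\mu,x)\in\mathcal Z:\ \mu\ne0,\ \ 1+|Y|\le K|X|\}.$$

**Lemma 5.2.** *There are constants $\Lambda\ge1$ and $K_0$, depending only on $m,\sigma,\Omega$, such that the following holds for each $K>0$ and all sufficiently large $a$.*

1. *From any point of $V(K)$, a step with weight in $\Omega\setminus\{1\}$ is defined, has $\theta=1+O(1/a)$, and ends in $V(\Lambda K)$.*
2. *From any point of $V(K)$, a unit step is defined and has $\theta=1+O(1/a)$. The following step, with any weight $\omega\in\Omega$, is defined, has $\theta=1-\omega/\sigma+O(1/a)$, and ends in $V(K_0)$.*

*The threshold for $a$ and the implied constants depend only on $m,\sigma,\Omega,K$.*

*Proof.* In $V(K)$ we have $|X|\ge1/K$ and $|m+Y|\le mK|X|$. Hence

$$D=aX(1+O(1/a)),\qquad 1/D=O(1/a),\qquad\theta=1+O(1/a).$$

For $\omega\in\Omega\setminus\{1\}$, the number $|1-\omega|$ is bounded away from zero. For large $a$, (5.3) therefore gives

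$$|X^+|\ge\tfrac12|1-\omega|\,|X|,\qquad|Y^+|\le2|1-\omega|\,|Y|+2|\omega\beta|.$$

This proves part 1, with $\Lambda$ independent of $K$.

For $\omega=1$, (5.3) gives $X^+=O(a^{-2})$ and $Y^+=\beta+O(1/a)$, so that $D^+=\sigma+O(1/a)$. A further step with weight $\omega$ thus has $\theta=1-\omega/\sigma+O(1/a)$, which is bounded away from zero. It leads to

$$X^{++}=-\frac{\omega^2}{(\sigma-\omega)^2}+O(1/a),\qquad Y^{++}=\frac{(1-\omega)\beta\sigma^3}{(\sigma-\omega)^3}+O(1/a).$$

On $\Omega$, the first leading term is bounded away from zero and the second is bounded. This proves part 2. ∎

### 5.3. Entry into the trapping region

Fix an integer $J\ge0$. We call a sequence of weights in $\Omega$ *admissible* if it never has more than $J$ consecutive terms different from $1$. In (2.4), write $g=(0,g_2,g_3,g_4)^T$.

**Lemma 5.3.** *Fix $a$ and a compact set of directions with $g_0g_2g_3\ne0$. For all sufficiently small $s$ and every admissible sequence, the iterates are defined up to and including the first unit step. After that step, $\mu\neq0$ and*

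$$X=O(s^4),\qquad Y=sY_*+O(s^2),\qquad Y_*=a\beta g_0g_2/g_3.\tag{5.4}$$

*Let $\chi>0$. If $s$ is sufficiently small and the next weight satisfies*

$$|D-\omega|\ge\chi|Y|,\tag{5.5}$$

*then the next iterate lies in $V(K_1)$, where $K_1$ depends only on $m,\Omega,\chi$.*

*Proof.* At the starting point,

$$X=\frac{g_2}{sg_0^2}(1+O(s)),\qquad Y=\frac{g_3}{s^2g_0^3}.$$

As long as $X$ and $Y$ have these orders of magnitude, $D=Y(1+O(s))$ and $\theta=1+O(s^2)$. By (5.3), a step with $\omega\neq1$ then multiplies each of $X$ and $Y$ by $(1-\omega)(1+O(s^2))$. At most $J$ such steps occur. So just before the first unit step the orders are unchanged, and $X/Y=s(g_0g_2/g_3)(1+O(s))$. Formula (5.3) with $\omega=1$ gives (5.4).

At the new point, $D=m+Y+O(s^4)$. For small $s$, (5.5) implies

$$\frac{\chi|Y|}{2m}\le|\theta|\le1+\frac{2|\omega|}m.$$

By (5.3) and (5.4), again for small $s$,

$$|\theta^2X^+|\ge\frac{|\omega|^2}{2m^2},\qquad|\theta^3Y^+|\le(|1-\omega|+1)|Y|.$$

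Consequently

$$\frac{1+|Y^+|}{|X^+|}\le\frac{2m^2}{|\omega|^2}\left[\Big(1+\frac{2|\omega|}m\Big)^2+\frac{2m(|1-\omega|+1)}\chi\right].$$

We take $K_1$ to be the maximum of the right-hand side over $\Omega$. ∎

In the following two situations, no choice of weight can violate (5.5).

**Case 1: $\Omega$ is finite.** If $\omega=m$, then $|D-\omega|=|Y|(1+o(1))$. For the other weights, $|D-\omega|$ stays away from zero as $s\to0$. So (5.5) holds with $\chi=1/2$ for small $s$, on a set of directions of full measure.

**Case 2: $\Omega$ is real.** Here $|D-\omega|\ge|\operatorname{Im}D|$. For $0<\chi<1/2$, condition (5.5) therefore holds for small $s$ in all directions with $|\operatorname{Im}Y_*|>2\chi|Y_*|$. Rotating $g_2$ shows that the argument of $Y_*$ is uniformly distributed. These directions thus have relative measure $1-\frac2\pi\arcsin(2\chi)$, whatever the values of $a$ and $\beta$.

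### 5.4. Divergence

We now choose the parameters, in this order. Let $\sigma=\frac14\min_{\omega\in\Omega}|\omega|$. Then $\sigma\notin\Omega\cup\{0,m\}$, and $|1-\omega/\sigma|\ge3$ on $\Omega$. Fix $\chi$ according to Case 1 or Case 2, and put

$$K_2=\max(K_0,K_1),\qquad K=\Lambda^JK_2.$$

These constants do not depend on $a$. We take $a$ large enough for Lemma 5.2 to apply with each of $K_2,\Lambda K_2,\dots,K$. Finally, we take $s$ small.

By Lemma 5.3, every admissible sequence reaches $V(K_2)$. From there it makes at most $J$ steps with weights other than $1$, which stay in $V(K)$. It then makes a unit step and one more step, with some weight $\omega$, and is back in $V(K_0)\subset V(K_2)$. This passage multiplies $\mu$ by

$$1-\omega/\sigma+O(1/a).\tag{5.6}$$

For large $a$, this factor has modulus at least $2$, and within a passage $|\mu|$ never falls below half of its initial value. Repeating the argument gives our second main result.

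**Theorem 5.4.** *Let $m\ge4$ and $J\ge0$, and let $\Omega\subset\mathbb C\setminus\{0\}$ be a finite set containing $1$. There are a real $4\times4$ matrix polynomial $T$ of the form (5.1), whose eigenvalue $0$ has a single Jordan chain of length $m$, and a set $G$ of density one, with the following property. For every starting point in $G$ and every admissible sequence $(\omega_k)$, the iterates*

$$(\mu_{k+1},x_{k+1})=N_{\omega_k}(\mu_k,x_k),$$

*normalized with $u=v$, are well defined, and $|\mu_k|\to\infty$.*

*If instead $\Omega$ is a compact subset of $\mathbb R\setminus\{0\}$ with $1$ as an isolated point, then for every $\varepsilon>0$ the same holds with a set $G$ of lower density at least $1-\varepsilon$.*

The theorem covers all admissible sequences at once, so it does not matter how the weights are selected. The second part includes, for instance, weights that depend on the size of the Newton correction, as in [7]. They need only be interleaved with unit steps and kept in a compact interval that avoids $0$ and $1$.

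**Corollary 5.5.** *Let $m\ge4$, and let the nonzero weights $\omega_1,\dots,\omega_l$ be used cyclically. There is a problem (5.1) on which the method does not converge R-superlinearly to the eigenpair, from a set of starting points of density one. If some $\omega_j=1$, the problem can be chosen so that $|\mu_k|\to\infty$.*

*Proof.* If some $\omega_j=1$, apply Theorem 5.4 with $J=l-1$. Otherwise take any problem (5.1), and let $\varrho=\min_j|1-\omega_j|>0$. As long as the iterates are defined, (5.2) gives

$$|\mu_k|+\|x_k-v\|\ge\varrho^k\,s\,|g_4-g_0|,$$

and $g_4\ne g_0$ for almost every direction. ∎

### 5.5. Consequences for the two accelerated algorithms

For accelerated inverse iteration, take $\Omega=\{1,m\}$ and any $\sigma\notin\{0,1,m\}$. Its first iteration is the entry phase of Lemma 5.3, and each later iteration is one passage with the factor (5.6).

Accelerated JD with the fixed test vectors $z_1=z_2=(0,0,0,1)^T$ produces the same iterates. Its Rayleigh functional is $\xi_4$, and by (5.2) the Newton iterates satisfy $\mu=\xi_4$ from the first unit step on. This gives the following statement.

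**Corollary 5.6.** *Let $m\ge4$ and $\sigma\notin\{0,1,m\}$, and let $a$ be sufficiently large. On problem (5.1), from a set of starting points of density one, the full-step iterates of accelerated inverse iteration satisfy*

$$\frac{\mu_{k+1}}{\mu_k}=1-\frac m\sigma+O(1/a)\qquad\text{uniformly for }k\ge1.$$

*The same holds for accelerated JD with the fixed test vectors above.*

For example, $m=4$ and $\sigma=-1$ give

$$T(\mu)=\begin{bmatrix}(1+2a)\mu^4&-2a\mu^2&\mu&0\\-\mu^2&1&0&0\\5a\mu^3&-5a\mu&1&0\\-\mu&0&0&1\end{bmatrix}.$$

For large $a$, the first iteration reduces the eigenvalue error from order $s$ to order $s^2$, and every later iteration multiplies it by about $5$. With $\sigma=2m$, the eigenvalue error instead decreases linearly, with a factor close to $1/2$.

*Remark.* Theorem 5.4 extends to eigenvalues with additional Jordan chains of any lengths $m_2,m_3,\dots$. Replace $T$ by $T\oplus\operatorname{diag}(\mu^{m_2},\mu^{m_3},\dots)$, and extend $u$ and $v$ by zeros. The added components do not affect $u^*p$, so the eigenvalue iterates are unchanged.

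## 6. Conclusion

We have shown that knowing the length $m\ge4$ of a Jordan chain is not enough to accelerate inverse iteration by a fixed cycle of step lengths. Every such cycle fails to be superlinear on some $4\times4$ matrix polynomial, and every cycle containing an ordinary Newton step diverges on one. In both cases the starting points concerned have density one.

For a single chain and the cycle $(1,m)$ of Szyld and Xue, three behaviors occur on sets of density one. Convergence is quadratic when $m\geq3$ and $\kappa\ne0$. It has order one, with the universal constant $-(m-3)/(m(m-2))$, for standard eigenproblems with $m\ge4$. It is linear, or is lost altogether, for suitable members of the family (5.1).

We have not determined whether a bound like Corollary 5.5 holds for $m\le3$. Nor have we treated adaptive rules with unbounded gaps between unit steps.
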